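# How efficient can a pretrained Transformer be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yan, Zhu, Shi and Wang (2026) proved that a Transformer pretrained on simulated parameter labels is semiparametrically efficient when the simulator is close to a trigonometric exponential sieve in fixed dimension. We determine how far this extends to general smooth polynomial-time simulators for which root-$N$ estimation is feasible. The semiparametric bound must be replaced by a *computational efficiency bound*, the least variance of an influence function that a circuit can evaluate. No estimator of comparable size improves on this bound in mean squared error or interval length. The unmodified pretraining procedure attains it, with a network whose size is at most barely superpolynomial. Its Wald interval has asymptotically exact coverage at all but a vanishing proportion of populations, even when the network is far from the posterior. For an average treatment effect, we compute the new bound in closed form and show that it can exceed the semiparametric bound by any prescribed factor. This example assumes one-way functions, and we show that such an assumption is necessary. The general theorems need no hardness assumption.

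*Keywords:* amortised inference, circuit complexity, convolution theorem, influence function, Transformer

## 1 Introduction

Semiparametric theory identifies the best possible variance of a regular estimator as that of the efficient influence function, or EIF (Bickel et al., 1993). The benchmark ignores the cost of evaluating this function. That is harmless when the EIF has a formula, but a model specified by a simulation program need not supply one. What, then, is the best variance available to a network of feasible size?

The question arises for prior-data fitted networks (Müller et al., 2022), which are trained on simulations and applied to new samples without refitting. Yan, Zhu, Shi and Wang (2026), henceforth YZSW, train a Transformer with a Gaussian score, using true parameter values as labels. They obtain efficiency and exact coverage, in probability over populations and queries, without ever supplying an EIF.

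Their proof shows that the posterior moments are efficient and then builds a Transformer that approximates them. The second step uses an explicit likelihood, a trigonometric basis and quadrature in fixed dimension. For a general program, such as the simulators in their experiments, the posterior may be beyond the reach of every feasible network. The argument then says nothing about either variance or coverage.

We show that the coverage guarantee extends to such simulators, while the efficiency guarantee extends only with a different bound.

- Conceptually, we define the computational efficiency bound by a variational problem for a single observation from a known population. It reduces to the semiparametric bound when the EIF is cheap to evaluate.
- Theoretically, we give the new bound the main properties of the classical one. (i) It is the optimal mean squared error, including the constant, up to a polynomial change of size. (ii) The pretrained Transformer attains it, estimates it consistently and has exact coverage population by population. (iii) A Bernstein–von Mises theorem holds against computable tests, and gives a convolution theorem for all estimators of comparable size.
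- By example, we show that the two bounds differ for an average treatment effect under the Gaussian series prior of YZSW, with another bounded orthonormal basis. The posterior attains the semiparametric bound, whereas every polynomial-size network loses an arbitrarily large factor, however it is trained.

The closest earlier results are the characterisations by Marcussen, Putterman and Vadhan (2025) and Dwork and Tankala (2025) of how well circuits can test between two fixed product distributions. We know of no earlier counterpart for estimation with nuisance parameters or for the coverage of a trained network.

Section 2 sets out the framework, Section 3 states the general results, Section 4 gives the example and Section 5 discusses limitations. Related work and all proofs are in the supplementary material.

## 2 Framework and methodology

### 2.1 Problem setup

All objects may depend on the sample size $N\to\infty$. An observation $Z$ and a query $q$ are binary strings of length at most $N$. A simulator independently draws a query and a coefficient vector
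$$\theta\in\Theta=\{\theta\in\mathbb R^K:\|\theta\|_1\le B\},$$
with joint law $\pi$. It then draws $\mathcal D=(Z_1,\dots,Z_N)\sim P_\theta^{\otimes N}$. The queried estimand is a scalar $\beta_q(\theta)$ with gradient $\dot\beta_q(\theta)$. The dimension $K$ may grow polynomially, so that $\theta$ can hold the sieve coefficients of nuisance functions. We do not assume that the likelihood can be evaluated.

We measure cost by Boolean circuit size. A *size* is a sequence $s=s_N\ge N$. A function is *$s$-computable* if circuits of size $s^{O(1)}$ approximate it to every inverse polynomial accuracy in $N$. Section B gives the details.

### 2.2 Pretraining and inference procedure

We study the procedure of YZSW at a single sample size. Let $\mathcal F(M)$ be their single-head Transformer class with depth, widths and coefficient bound equal to $M$. Its members $f=(f^\beta,f^V)$ map $(\mathcal D,q)$ into a fixed rectangle $[-C_\beta,C_\beta]\times[v_-,v_+]$, where $v_->0$.

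**Step 1: Simulate.** Draw $T$ independent triples $(\mathcal D,q,\beta_q(\theta))$ from the simulator.

**Step 2: Fit.** Choose $\hat f\in\mathcal F(M)$ to minimise, up to $\epsilon_{\rm opt}$, the empirical version of
$$R(f)=\tfrac12\,\mathbb E_\pi\big[\log f^V+N\{f^\beta-\beta_q(\theta)\}^2/f^V\big].$$

**Step 3: Infer.** Draw $(\theta,q)$ from an evaluation law $\nu$, and draw a new sample from $P_\theta$. Report $(\hat\beta,\hat V)=\hat f(\mathcal D,q)$ and the interval $\hat{\mathcal C}=\hat\beta\pm z(\hat V/N)^{1/2}$, where $z$ is the standard normal $1-\alpha/2$ quantile.

## 3 Theoretical results

We write $o_\nu(1)$ for convergence to zero in probability under the joint law of the pretraining data $\mathcal T$ and the draws in Step 3. The empirical measure is $\mathbb P_N$. Section C states the following conditions formally.

**Assumptions (informal)**

- (A1) The likelihood ratios are bounded and smooth in $\theta$, and $K\le N^\kappa$ for some $\kappa<1/5$.
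- (A2) The estimand has a bounded, nonvanishing and Lipschitz gradient.
- (A3) The prior is nearly invariant under small shifts.
- (A4) Polynomial-size circuits can sample from $P_\theta$ and evaluate the label.
- (A5) There are polynomial-size pilot estimators of $\theta$ and $\beta_q(\theta)$, with errors of order $\sqrt{K/N}$ and $N^{-1/2}$.
- (A6) The divergence $\chi^2(\nu\|\pi)$ is bounded.

The smoothness in (A1) holds for an exponential sieve in any bounded orthonormal basis, observed through any random mechanism free of $\theta$. Condition (A5) is the usual starting point of one-step estimation. The fitting step is not given the pilots.

### 3.1 The computational efficiency bound

For a function $g$ of one observation, put $\|g\|_\theta^2=\operatorname{Var}_\theta g$ and $A_\theta g=\nabla_\theta\mathbb E_\theta g$, where $g$ is held fixed in the derivative. Influence functions are the centred solutions of $A_\theta g=\dot\beta_q(\theta)$. Circuits solve this equation only approximately, so we use the penalised variance
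$$v_{\theta,q}(g)=\|g\|_\theta^2+\lambda\|A_\theta g-\dot\beta_q(\theta)\|^2,\qquad\lambda=K\log N.$$
Define the *computational efficiency bound* and the optimal risk at size $s$ by
$$\mathcal V(s)=\min_\psi\mathbb E_\pi v_{\theta,q}(\psi_{\theta,q}),\qquad \mathcal M(s)=\min_f N\,\mathbb E_\pi\{f(\mathcal D,q)-\beta_q(\theta)\}^2 .$$
Both minima are over circuits of size at most $s$. The circuit $\psi$ maps $(Z,\theta,q)$ to $\psi_{\theta,q}(Z)\in[-N^2,N^2]$. It sees the true population and one observation, while $f$ sees $N$ observations and may combine them arbitrarily.

**Theorem 1 (Lower bound and its sharpness).** Under (A1)–(A5), there is a constant $c$ such that, for every size $s$,
$$\mathcal M(s)\ge\mathcal V(s^c)-o(1)\qquad\text{and}\qquad\mathcal M(s^c)\le\mathcal V(s)+o(1).$$

To compare this with the classical bound, let $\dot\ell_\theta$ be the score and $I_\theta$ its covariance. Suppose that $I_\theta u=\dot\beta_q(\theta)$. The EIF of the model is $\psi^\star=u^\top\dot\ell_\theta$, with variance $V^\star=u^\top\dot\beta_q$. Since $\operatorname{Cov}_\theta(g,\psi^\star)=u^\top A_\theta g$, expanding the squares gives
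$$v_{\theta,q}(g)=V^\star-\frac{\|u\|^2}{\lambda}+\|g-\psi^\star\|_\theta^2+\lambda\Big\|A_\theta g-\dot\beta_q+\frac u\lambda\Big\|^2. \tag{3.1}$$
If $\|u\|$ is bounded, Theorem 1 therefore implies
$$\mathcal M(s)\ge\mathbb E_\pi V^\star+\min_{\psi\text{ of size }s^c}\mathbb E_\pi\|\psi-\psi^\star\|_\theta^2-o(1).$$
Pretraining can spare the analyst the derivation of the EIF. However, a network can attain the semiparametric bound only if the EIF can be approximated at comparable cost.

Call a size $s$ *stable* if $\mathcal V(s)-\mathcal V(s^c)\to0$ for every constant $c\ge1$. By (3.1), large polynomial sizes are stable when $\|u\|$ is bounded and the EIF is $N$-computable. Stable sizes exist for every simulator satisfying our conditions.

**Proposition 1.** Assume (A1)–(A5), and let $J=J_N\to\infty$. One can discard $O(\sqrt J)$ of the numbers $N^{J^j}$, $1\le j\le J$, so that every sequence chosen from the rest is stable. In particular, for any $c_N\to\infty$, some stable size satisfies $s\le N^{c_N}$ for large $N$.

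For stable $s$, let $\psi^s_{\theta,q}$ be a minimiser in $\mathcal V(s)$, centred under $P_\theta$, and put $V^s_q(\theta)=\|\psi^s_{\theta,q}\|_\theta^2$. These take the place of the EIF and its variance.

### 3.2 Efficiency of the pretrained Transformer

**Theorem 2 (Attainment and exact coverage).** Assume (A1)–(A6), and let $s$ be stable. Take $M=\lceil s^c\rceil$ for a sufficiently large constant $c$, with $T\ge M^8$ and $\epsilon_{\rm opt}\to0$. Then $\mathbb E_\pi V^s_q(\theta)=\mathcal V(s)+o(1)$ and
$$\hat\beta=\beta_q(\theta)+\mathbb P_N\psi^s_{\theta,q}+o_\nu(N^{-1/2}),\qquad \hat V=V^s_q(\theta)+o_\nu(1). \tag{3.2}$$
Moreover, for every $\alpha\in(0,1)$,
$$P_\theta\{\beta_q(\theta)\in\hat{\mathcal C}\mid q,\mathcal T\}=1-\alpha+o_\nu(1). \tag{3.3}$$

Coverage in (3.3) is conditional on the population, as in Theorem 3 of YZSW. Here it holds with no assumption that the network approximates the posterior.

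The next result shows that computable procedures may nevertheless treat the Gaussian output as the posterior. Let $G$ be an independent standard normal variable.

**Theorem 3 (Computational Bernstein–von Mises and convolution theorem).** Assume the conditions of Theorem 2 with $\nu=\pi$. Let $\varphi(x,\mathcal D,q)$ be uniformly bounded, $O(\sqrt N)$-Lipschitz in $x$, and $s$-computable for $|x|\le N$. Then
$$\mathbb E\,\varphi\{\beta_q(\theta),\mathcal D,q\}-\mathbb E\,\varphi\{\hat\beta+(\hat V/N)^{1/2}G,\mathcal D,q\}\to0. \tag{3.4}$$
Every $s$-computable estimator $f$ also satisfies the following.

1. If $\ell$ is a fixed bounded, Lipschitz, even function that is nondecreasing on $[0,\infty)$, then
$$\mathbb E\,\ell\{\sqrt N(f-\beta_q)\}=\mathbb E\,\ell\{\sqrt N(f-\hat\beta)+\hat V^{1/2}G\}+o(1)\ge\mathbb E\,\ell\{(V^s_q)^{1/2}G\}-o(1).$$
2. If $w(\mathcal D,q)\ge0$ is $s$-computable and $P_\theta(|f-\beta_q|\le w)\ge1-\alpha-o_\pi(1)$, then
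$$\sqrt N\,\mathbb Ew\ge z\,\mathbb E(V_q^s)^{1/2}-o(1).$$

These bounds cover all polynomial-size estimators, including networks polynomially larger than $\hat f$ and networks trained with EIF-corrected labels.

## 4 An example: the average treatment effect

Let $\zeta=(Y,D,S,W)\in\{0,1\}^m$ consist of a binary outcome, a binary treatment, a binary confounder and $m-3\ge0$ further covariates. Put $K=2^m-1$. Let $b=(b_1,\dots,b_K)$ list the nonconstant Walsh functions, with $b_1=(-1)^{D+S}$. Give $\zeta$ probability proportional to $\exp\{\theta^\top b(\zeta)\}$. The prior is that of YZSW, namely $\mathcal N\{0,\sigma^2\operatorname{diag}(k^{-2a})\}$ conditioned on $\Theta$, with $a>1$.

Suppose that one-way functions secure against polynomial-size circuits exist. By Håstad et al. (1999), there is then a polynomial-time map $\mathsf G:\{0,1\}^n\to\{0,1\}^{2n}$ whose output on a uniform seed such circuits distinguish from a uniform string only with advantage $n^{-\omega(1)}$. Take $n=\lceil N^\gamma\rceil$ for any fixed $\gamma\in(0,1)$.

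The confounder is recorded through a string $\tilde S\in\{0,1\}^{2n}$. Draw $R\sim\text{Bernoulli}(\rho)$ independently of $\zeta$.

- If $R=1$, then $\tilde S=(S,\dots,S)$.
- If $R=0$ and $S=1$, then $\tilde S$ is the output of $\mathsf G$ on a fresh seed.
- If $R=0$ and $S=0$, then $\tilde S$ is uniform outside the range of $\mathsf G$.

We observe $Z=(Y,D,X)$ with $X=(W,R,\tilde S)$. The estimand is
$$\beta(\theta)=\mathbb E_\theta\{\mathbb E_\theta(Y\mid D=1,X)-\mathbb E_\theta(Y\mid D=0,X)\}.$$

No information is lost, since $X$ determines $S$. The observed model is still an exponential sieve in a bounded orthonormal system, and the posterior is the same as if $\zeta$ were observed. The EIF $\psi^\star$ is the nonparametric one of Hahn (1998), and depends only on $\zeta$. Define
$$\bar\psi=\mathbb E_\theta(\psi^\star\mid Y,D,W),\qquad\psi^\rho=\bar\psi+\frac R\rho(\psi^\star-\bar\psi),\qquad\Lambda(\theta)=\mathbb E_\theta(\psi^\star-\bar\psi)^2 .$$

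**Theorem 4 (An arbitrarily large gap).** Fix $\rho\in(0,1)$, and let $K\le N^\kappa$ with $\kappa<1/\max(5,2a+2)$. The simulator above satisfies (A1)–(A5), and the following hold.

1. The posterior variance satisfies $N\,\mathbb E\operatorname{Var}(\beta\mid\mathcal D)=\mathbb E_\pi V^\star+o(1)$. The size $s=2^N$ is stable, with $\mathbb E_\pi\|\psi^s-\psi^\star\|_\theta^2\to0$.
2. For every sufficiently large constant $c$, the size $s=N^c$ is stable, with $\mathbb E_\pi\|\psi^s-\psi^\rho\|_\theta^2\to0$. The variance of $\psi^\rho$ is
$$V^\rho=V^\star+(\rho^{-1}-1)\Lambda.$$
3. We have $V^\star\le C$ and $\pi(\Lambda\le t)\le C\sqrt t$ for all $t>0$, with $C$ independent of $N$ and $\rho$.

Thus $V^\rho/V^\star$ diverges in prior probability as $\rho\to0$, uniformly in $N$. The efficiency theorem of YZSW cannot be extended to general bounded orthonormal bases at a cost polynomial in $N$, $K$ and the data dimension. The gap already occurs with $K=7$.

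**Table 1.** Inference in the example.

| Procedure | Normalised error | Coverage |
|---|---|---|
| Pretrained Transformer of exponential size | variance $V^\star$ | exact |
| Pretrained Transformer of large polynomial size | variance $V^\rho$ | exact |
| Any estimator of polynomial size | average risk at least $\mathbb E_\pi V^\rho-o(1)$ | not asserted |

The hardness assumption cannot be dropped. Call a polynomial-time map $F$ *distributionally one-way* if, for uniform $\omega$ and every polynomial-size randomised circuit $\mathsf I$, the laws of $(\omega,F(\omega))$ and $(\mathsf I(F(\omega)),F(\omega))$ eventually differ by a fixed inverse polynomial in total variation. Impagliazzo and Luby (1989) showed that such maps yield one-way functions.

**Proposition 2.** Suppose that the labels are bounded and that a polynomial-time algorithm generates the pretraining triples, up to label error $N^{-3}$ and total variation error $N^{-3}$. Suppose that, for some $\delta>0$ and every $c$,
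$$\mathcal M(N^c)\ge N\,\mathbb E\operatorname{Var}(\beta_q\mid\mathcal D,q)+\delta$$
for all large $N$. Then the map from the algorithm's seed to $(\mathcal D,q)$ is distributionally one-way.

## 5 Discussion

The two guarantees of YZSW have different scope. Exact coverage follows from optimality among networks of comparable size. Semiparametric efficiency additionally requires an EIF that can be approximated at feasible cost.

Our results have several limitations. They concern scalar estimands and finite-precision data, and they assume pilot estimators. For the Gaussian series prior we need $K^{\max(5,2a+2)}$ to be polynomially smaller than $N$, whereas YZSW allow $K^{\max(3,2a)}=o(N)$ in their explicit model. Our exponents for $M$ and $T$ are far from practical, and, like YZSW, we assume that optimisation succeeds. We do not know whether coverage can fail at the sizes discarded in Proposition 1.

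---

# Supplementary material

Section A reviews related work. Sections B and C give the definitions and assumptions. Sections D, E and F prove the results of Sections 3.1, 3.2 and 4.

## A Related work

### A.1 Pretrained networks and efficiency

Melnychuk et al. (2026a, b) obtain efficiency from pretrained networks through EIF corrections. YZSW, and Li and Tang (2026) for neural summary statistics, approximate the true posterior or its Gaussian limit. Theorem 4 gives a simulator for which neither route is available at polynomial cost, and to which Theorem 2 still applies.

### A.2 Computational versions of statistical information

The regularity lemma of Trevisan, Tulsiani and Vadhan (2009) replaces a complex function by a simple one that circuits cannot distinguish from it. Building on multicalibration, Marcussen, Putterman and Vadhan (2025) characterise testing between two product distributions through a pair of proxy distributions. Dwork and Tankala (2025) close the size gap in that characterisation. Their proxies depend on the two hypotheses. Our problem requires one estimator for a continuum of populations, together with a valid standard error.

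Ghandali (2026) uses a Cramér–Rao inequality restricted to a linear space of statistics. Cryptographic gaps in sample complexity go back to Decatur, Goldreich and Ron (1999) and Servedio (2000), and the hiding device in Section 4 follows that tradition. The function $\psi^\rho$ is the missing-covariate influence function of Robins, Rotnitzky and Zhao (1994). It governs our example although no covariate is missing.

### A.3 Techniques

The procedure, the notion of efficiency over populations and the Lipschitz bound for Transformers come from YZSW. Recovering an influence function from an estimator is due to Klaassen (1987), and our lower bound combines this idea with the van Trees argument (Gill and Levit, 1995). Perturbing the pilot plays the role of Le Cam's discretisation.

Discarding a few sizes, and deriving orthogonality from optimality at the rest, follows Błasiok et al. (2024). Statement (3.4) is a form of outcome indistinguishability (Dwork et al., 2021). We prove it by the characteristic function version of Stein's method (Tikhomirov, 1980); Rosa (2026) applies Stein's method to true posteriors. We also use the derandomisation of Adleman (1978) and the power-sum encoding of Zaheer et al. (2017).

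## B Circuits and Transformer architecture

**Circuits.** A circuit consists of NAND gates, and its size counts gates, inputs and outputs. It reads a bounded real argument $x$ through the digits of $\lfloor2^jx\rfloor$ for some $j$, and returns fixed-point numbers. A sequence of functions is *$s$-computable* if it is bounded by $N^{O(1)}$ and, for each fixed $k$, circuits of size $s^{O(1)}$ approximate it uniformly within $N^{-k}$. We take clipping levels to be dyadic.

**Transformers.** The $N$ observations and the query are embedded affinely as the rows of $H\in\mathbb R^{(N+1)\times M}$. The query has its own embedding, and two coordinates record the type of each row. Each of $M$ blocks applies
$$H\mapsto H+\operatorname{softmax}\{HW_Q(HW_K)^\top/\sqrt M\}HW_V,$$
followed in each row by $x\mapsto x+\operatorname{GELU}(xU_1+c_1)U_2+c_2$. Here $\operatorname{GELU}(x)=x\Phi(x)$, with $\Phi$ the standard normal distribution function. The output is a clipped affine function of the query row. All $O(M^3)$ coefficients lie in $[-M,M]$.

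## C Assumptions

Let $\Theta^+=\{\theta:\|\theta\|_1\le B+1\}$, and put
$$h=(\lambda/N)^{1/2},\qquad r=h\sqrt K\log N.$$
Constants $c,C>0$ do not depend on $N$ and may change between appearances.

**(A1)** We have $1\le K\le N^\kappa$ with $\kappa<1/5$. For $\theta,\eta\in\Theta^+$ and unit vectors $u$, the densities $p_\theta=dP_\theta/dP_0$ are continuously differentiable, lie in $[C^{-1},C]$, and satisfy
$$\|\partial_up_\theta\|_{L_2(P_0)}\le C,\quad\|\partial_up_\theta\|_\infty\le C\sqrt K,\quad\|\partial_up_\theta-\partial_up_\eta\|_{L_2(P_0)}\le C\sqrt K\|\theta-\eta\|.$$

**(A2)** On $\Theta^+$, uniformly in $q$, we have $|\beta_q|\le C_\beta$ and $C^{-1}\le\|\dot\beta_q\|\le C$, and $\dot\beta_q$ is $C\sqrt K$-Lipschitz.

**(A3)** Under $\pi$, the total variation distance between the laws of $\theta$ and $\theta+\Delta$ tends to zero uniformly over $\|\Delta\|\le2r$.

**(A4)** The label $\beta_q(\theta)$ is $N$-computable on $\Theta^+$. For each fixed $k$, a polynomial-size circuit, given $\theta\in\Theta^+$ and uniform bits, samples from $P_\theta$ within total variation $N^{-k}$.

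**(A5)** There are polynomial-size circuits $\tilde\theta(\mathcal D)$ and $\tilde\beta(\mathcal D,q)$, with bounded output coordinates, and a constant $v_1$ such that, uniformly in $\theta\in\Theta^+$ and $q$,
$$\mathbb E_\theta\|\tilde\theta-\theta\|\le C\sqrt{K/N},\qquad N^2\,\mathbb E_\theta\{\tilde\beta-\beta_q(\theta)\}^4\le v_1^2 .$$

**(A6)** We have $\sup_N\chi^2(\nu\|\pi)<\infty$.

We take the variance range wide enough that $v_-<v_0$ and $v_+>v_1$, where $v_0>0$ is the constant in Lemma D.3.

For an exponential sieve, $p_\theta\propto\exp(\theta^\top b)$ with $b$ bounded, centred and orthonormal in $L_2(P_0)$. The densities are then bounded above and below, so the eigenvalues of $I_\theta$ are too. The derivative bounds in (A1) follow from $|u^\top\dot\ell_\theta|\le C\sqrt K$ and
$$\partial_up_\theta=p_\theta\,u^\top\dot\ell_\theta,\qquad\partial_{u'}\partial_up_\theta=p_\theta\{(u^\top\dot\ell_\theta)(u'^\top\dot\ell_\theta)-u^\top I_\theta u'\}.$$
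A random observation mechanism replaces $p_\theta$ by a conditional expectation under $P_0$, which preserves these bounds.

The Gaussian series prior satisfies (A3) if $K^{2a+2}\log^3N=o(N)$. Indeed, a shift of length at most $2r$ moves the untruncated Gaussian by $O(K^ar)$ in total variation. That Gaussian gives $\Theta$ probability bounded away from zero, because $\sum k^{-a}<\infty$. It gives the symmetric difference of $\Theta$ and its shift probability $O(\sqrt Kr)$, because $\|\theta\|_1$ has a bounded density.

## D Proofs for Section 3.1

Fix a size $s$, and let "computable" mean $s$-computable. We often omit $q$. Write $\langle\cdot,\cdot\rangle_\theta$ for covariance and $\mathbb G_Ng=\sqrt N(\mathbb P_Ng-\mathbb E_\theta g)$.

By (A1), the seminorms $\|\cdot\|_\theta$ are uniformly equivalent. Since $A_\theta g=\mathbb E_0(g\nabla p_\theta)$ vanishes on constants,
$$\|A_\theta g\|\le C\min\{\|g\|_\eta,\sqrt K\,\mathbb E_\eta|g|\},\qquad\|A_\theta g-A_\eta g\|\le C\sqrt K\|\theta-\eta\|\|g\|_\eta. \tag{D.1}$$
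We also have $|p_\theta/p_\eta-1|\le C\sqrt K\|\theta-\eta\|$. Expressing covariance through differences of two independent observations gives
$$|\langle g,g'\rangle_\theta-\langle g,g'\rangle_\eta|\le C\sqrt K\|\theta-\eta\|\,\|g\|_\eta\|g'\|_\eta. \tag{D.2}$$

**The local experiment.** Put $\epsilon=\sqrt{NK}\,r^2=K^{5/2}N^{-1/2}\log^3N$. Then $\epsilon\to0$ and $\sqrt Kr\le\sqrt{\lambda K}\,r\le\epsilon$. Let $\Gamma\sim\mathcal N(0,I_K)$, and let $\xi$ be its projection onto the ball of radius $\sqrt K\log N$. Thus $\|h\xi\|\le r$, $\mathbb E\xi\xi^\top\preceq I_K$ and $\Pr(\xi\ne\Gamma)=N^{-\omega(1)}$.

We use two laws for $(\eta,\xi,\theta,q,\mathcal D)$. Under both, $\theta=\eta+h\xi$ and $\mathcal D\sim P_\theta^{\otimes N}$ given the other variables.

- Under $\mathsf P$, $(\theta,q)\sim\pi$ independently of $\xi$. This extends the pretraining law.
- Under $\mathsf Q$, $(\eta,q)\sim\pi$ independently of $\xi$.

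By (A3), their total variation distance tends to zero. Under both laws, $\|\theta\|_1$ and $\|\eta\|_1$ are at most $B+o(1)$.

Let $\psi^\circ$ be the function constructed in Lemma D.3, set to zero for $\eta\notin\Theta$. Define
$$v=v_{\eta,q}(\psi^\circ_\eta),\qquad e=\sqrt\lambda\{A_\eta\psi^\circ_\eta-\dot\beta(\eta)\},\qquad\beta^\circ=\beta(\eta)+\mathbb P_N\psi^\circ_\eta,$$
$$U=\sqrt N\,\mathbb P_N\psi^\circ_\eta-\sqrt\lambda\,\xi^\top\dot\beta(\eta).$$
These are computable for $\eta\in\Theta$ by Lemma D.1, and $v=\|\psi^\circ_\eta\|_\eta^2+\|e\|^2$ is bounded. Taylor's theorem, (D.1) and (A2) give, with deterministic remainder bounds,
$$U=\sqrt N\{\beta^\circ-\beta(\theta)\}+O(\epsilon)=\mathbb G_N\psi^\circ_\eta+e^\top\xi+O(\epsilon). \tag{D.3}$$
By (D.2), it follows that $\mathbb E_{\mathsf Q}(U^2\mid\eta,q)=v+o(1)$ uniformly.

### D.1 Proof of Theorem 1

We first extract an influence function from an estimator, and then build an estimator from an influence function.

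**Step 1: Lower bound.** Let $f$ attain $\mathcal M(s)$, or take $f=\tilde\beta$ if $\mathcal M(s)>v_1$. Its normalised risk is at most $\min\{\mathcal M(s),v_1\}$. Let $f'$ be the projection of $f$ onto $[\tilde\beta-L/\sqrt N,\tilde\beta+L/\sqrt N]$, where $L\to\infty$ slowly. Put $H=\sqrt N\{f'-\beta(\theta)\}$. Lemma D.4 gives
$$\mathbb E_{\mathsf Q}H^2\le\min\{\mathcal M(s),v_1\}+o(1).$$
The projection $g_H$ of Lemma D.2 is computable and bounded by $CN$. By (D.8), $\mathbb E_{\mathsf Q}v_{\eta,q}(g_H)\le\mathcal M(s)+o(1)$. Lemma D.1(iv) proves the first inequality.

**Step 2: Upper bound.** The estimator $\beta^\circ$ uses $\eta$, which we simulate from the data. Under $\mathsf P$, put $\hat\eta=\tilde\theta-h\xi$, and recall that $\eta=\theta-h\xi$. Conditioning on $(\theta,q,\mathcal D)$ and comparing two Gaussian shifts, the laws of $(\theta,q,\mathcal D,\hat\eta)$ and $(\theta,q,\mathcal D,\eta)$ differ in total variation by at most
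$$\mathbb E\|\tilde\theta-\theta\|/h+2\Pr(\xi\ne\Gamma)=O\{(\log N)^{-1/2}\}.$$
The first law is therefore also within $o(1)$ of the law of $(\theta,q,\mathcal D,\eta)$ under $\mathsf Q$.

Take a circuit that approximates $(\beta^\circ,v)$ within $1/N$, and run it with $\hat\eta$ in place of $\eta$. Project its first output onto $[\tilde\beta-L/\sqrt N,\tilde\beta+L/\sqrt N]$ and its second onto $[v_-,v_+]$. Call the result $(f^\beta,f^V)$. Apply Lemma D.4 with weights $1$ and $1/f^V$, and use (D.3) and the boundedness of $\log f^V$. We obtain
$$N\,\mathbb E_{\mathsf P}(f^\beta-\beta)^2\le\mathbb E_{\mathsf Q}v+o(1),\qquad 2R(f)\le1+\mathbb E_{\mathsf Q}\log v+o(1), \tag{D.4}$$
where both risks are averaged over $\xi$. Either inequality remains true for some fixed value of $\xi$. With that value hard-wired, the required digits of $\hat\eta$ are obtained exactly from the dyadic vector $\tilde\theta$, so $f$ is a circuit of size $s^c$. Finally, $\mathbb E_{\mathsf Q}v\le\mathcal V(s)+o(1)$ by Lemma D.3. ∎

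### D.2 Proof of Proposition 1

Theorem 1 applied to the pilot gives $\mathcal V(N^J)\le v_1+o(1)$. The nonnegative differences $\mathcal V(N^{J^j})-\mathcal V(N^{J^{j+1}})$ thus have a bounded sum. Discard the $O(\sqrt J)$ indices at which the difference exceeds $J^{-1/2}$. For any remaining size and $1\le c\le J$, we have $0\le\mathcal V(s)-\mathcal V(s^c)\le J^{-1/2}$. For the last claim, choose $J\to\infty$ with $J^J\le c_N$. ∎

### D.3 Technical lemmas for Theorem 1

**Lemma D.1 (Closure properties).**

(i) If $F(x,y)$ is computable, so is $\int F(x,y)\mu(dy)$ for any probability measure $\mu$.

(ii) If $F(x,\mathcal D)$ is computable, then $\mathbb E_\theta F(x,\mathcal D)$ is computable and $N^{O(1)}$-Lipschitz in $\theta$.

(iii) If $\psi_{\eta,q}(Z)$ is computable, so are $A_\eta\psi_{\eta,q}$, $\dot\beta_q(\eta)$ and $v_{\eta,q}(\psi_{\eta,q})$ for $\eta\in\Theta$.

(iv) If also $|\psi|\le N^2-1$, then $\mathbb E_\pi v_{\theta,q}(\psi_{\theta,q})\ge\mathcal V(s^c)-o(1)$ for some constant $c$.

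The resulting size exponents depend only on those of the ingredients and on the required accuracy.

*Proof.* We use throughout that computability is preserved by substitution into an argument in which a function is $N^{O(1)}$-Lipschitz.

For (i), an approximating circuit reads $s^{O(1)}$ bits of $x$. By Hoeffding's inequality and a union bound over their values, its average over some $s^{O(1)}$ points $y$ approximates its integral within $N^{-k}$ for every $x$. Hard-wire these points.

For (ii), compose an approximating circuit with the sampler in (A4), and apply the same argument to its random bits. The Lipschitz bound follows from (A1).

For (iii), take finite differences of $\mathbb E_\theta\psi_{\eta,q}$ and $\beta_q(\theta)$ in $\theta$, holding $\eta$ fixed. Their gradients are $N^{O(1)}$-Lipschitz, so an inverse polynomial step suffices.

For (iv), approximate $\psi$ by a circuit. On functions bounded by $N^2$, the functional $v_{\theta,q}$ is $N^{O(1)}$-Lipschitz in the supremum norm. ∎

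**Lemma D.2 (Smoothed Hájek projection).** Work under $\mathsf Q$, conditionally on $(\eta,q)$. Let $H(\mathcal D,\xi)$ be continuously differentiable in $\xi$, with $|H|+\|\nabla_\xi H\|\le N^{O(1)}$. Put $\sigma_H^2=\mathbb EH^2$ and
$$g_\xi(x)=N^{-1/2}\sum_{i=1}^N\{\mathbb E_\theta(H\mid Z_i=x)-\mathbb E_\theta H\},\qquad g_H=\mathbb E_\xi g_\xi,$$
where $\mathbb E_\theta$ holds $\xi$ fixed. Then, for every $g$,
$$\|g_H\|_\eta^2+\|\mathbb E(\xi H)\|^2\le(1+C\epsilon)\sigma_H^2, \tag{D.5}$$
$$|\mathbb E(H\,\mathbb G_Ng)-\langle g,g_H\rangle_\eta|\le C\epsilon\,\sigma_H\|g\|_\eta, \tag{D.6}$$
$$\|\mathbb E(\xi H)-\sqrt\lambda A_\eta g_H-\mathbb E\nabla_\xi H\|\le C\epsilon(1+\sigma_H). \tag{D.7}$$
If $H$ is computable jointly in $(\mathcal D,\xi,\eta,q)$, then $g_H$ is computable. If $H=\sqrt N\{f(\mathcal D,q)-\beta_q(\theta)\}$, then
$$v_{\eta,q}(g_H)^{1/2}\le\sigma_H+C\epsilon(1+\sigma_H). \tag{D.8}$$

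*Proof.* Conditioning on each observation gives
$$\mathbb E_\theta(H\,\mathbb G_Ng)=\langle g,g_\xi\rangle_\theta.$$
Taking $g=g_\xi$ shows that $\|g_\xi\|_\theta^2\le\operatorname{Var}_\theta H$. Together with (D.2) and Jensen's inequality, this proves (D.6) and
$$\|g_H\|_\eta^2\le(1+C\epsilon)\,\mathbb E\operatorname{Var}_\theta H.$$
Since $\mathbb E\xi\xi^\top\preceq I_K$, we also have $\|\mathbb E(\xi H)\|^2\le\mathbb E(\mathbb E_\theta H)^2$. Adding proves (D.5).

Let $\bar H(\xi)=\mathbb E_{\eta+h\xi}H(\mathcal D,\xi)$. Differentiating the product likelihood gives
$$\nabla\bar H=h\sqrt N\,\mathbb E_\theta(H\,\mathbb G_N\dot\ell_\theta)+\mathbb E_\theta\nabla_\xi H=\sqrt\lambda A_\theta g_\xi+\mathbb E_\theta\nabla_\xi H.$$
Gaussian integration by parts, applied to the Lipschitz function $\Gamma\mapsto\bar H(\xi)$, shows that $\mathbb E(\xi\bar H)$ and $\mathbb E\nabla\bar H$ differ by $N^{-\omega(1)}$. By (D.1), replacing $A_\theta$ by $A_\eta$ costs at most $C\sqrt{\lambda K}\,r\sigma_H$. This proves (D.7).

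Computability follows from Lemma D.1(i) and (ii). For the last claim, $\nabla_\xi H=-\sqrt\lambda\dot\beta(\eta)+O(\epsilon)$ by (A2). Substitute this into (D.7) and use (D.5). ∎

**Lemma D.3 (A bounded near-minimiser).** There is a computable $\psi^\circ$ such that, uniformly in $\eta\in\Theta$ and $q$,
$$\mathbb E_\eta\psi^\circ_\eta=0,\qquad|\psi^\circ_\eta|\le2N^{1/3},\qquad v_0\le v_{\eta,q}(\psi^\circ_\eta)\le v_1+o(1),$$
and $\mathbb E_\pi v_{\theta,q}(\psi^\circ_\theta)\le\mathcal V(s)+o(1)$. The constant $v_0>0$ depends only on (A1) and (A2).

*Proof.* For every $g$, (A2) and (D.1) give
$$C^{-1}\le\|A_\eta g\|+\|A_\eta g-\dot\beta\|\le Cv_{\eta,q}(g)^{1/2},$$
which defines $v_0$.

Let $g'$ be the projection in (D.8) for $f=\tilde\beta$, and let $g''$ attain $\mathcal V(s)$. Denote their penalised variances at $(\eta,q)$ by $v'$ and $v''$. By (A5), $v'\le v_1+o(1)$ uniformly. Let $w$ be $N(v''-v')$ clipped to $[0,1]$. The function $g=wg'+(1-w)g''$ is computable, and convexity gives
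$$v_{\eta,q}(g)\le\min(v',v'')+1/N.$$

To obtain $\psi^\circ$, centre $g$, clip it at $\pm N^{1/3}$, and centre again. Clipping does not increase variance, and changes the function by $O(N^{-1/3})$ in $L_1(P_\eta)$. By (D.1), it changes $\sqrt\lambda A_\eta g$ by $O(\sqrt{\lambda K}N^{-1/3})=o(1)$. ∎

**Lemma D.4 (Transfer of squared risk).** Let the laws of $(X,\tilde X,w)$ and $(X',\tilde X',w')$ be within total variation $\tau$, with $0\le w,w'\le C$ and $\mathbb E\tilde X'^4\le C$. Let $X''$ be the projection of $X'$ onto $[\tilde X'-L,\tilde X'+L]$. If $L\to\infty$ and $L^2\tau\to0$, then $\mathbb E(w'X''^2)\le\mathbb E(wX^2)+o(1)$.

*Proof.* Couple the two vectors optimally. When they agree and $|\tilde X'|\le L$, the interval contains zero, so $|X''|\le|X|$. The complementary event has probability $p\le\tau+C/L^4$. As $|X''|\le L+|\tilde X'|$, it contributes at most $C(L^2p+\sqrt p)=o(1)$. ∎

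## E Proofs for Section 3.2

In this section $s$ is stable. By Lemmas D.1(iv) and D.3, every computable $\psi$ bounded by $N^2-1$ satisfies
$$\mathbb E_{\mathsf Q}v_{\eta,q}(\psi_\eta)\ge\mathcal V(s)-o(1)\ge\mathbb E_{\mathsf Q}v-o(1). \tag{E.1}$$
Convergence in probability is the same under $\mathsf P$ and $\mathsf Q$, and we denote it by $o_p(1)$.

### E.1 Proof of Theorem 2

We show that the fitted network agrees with $(\beta^\circ,v)$, and then remove the bias $e$ and the auxiliary variable $\eta$.

**Step 1: Risk of the fitted network.** Consider the randomised circuit in (D.4). A uniformly permuted copy of the sorted sample has the same joint law with $(\theta,q)$ as $\mathcal D$. We may therefore fix both $\xi$ and a permutation, and obtain a circuit on the sorted sample that obeys the second bound in (D.4). Clipping its point output to $[-C_\beta,C_\beta]$ cannot increase the loss. Lemma E.3(ii) then gives
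$$2\inf_{\mathcal F(M)}R\le1+\mathbb E_{\mathsf Q}\log v+o(1).$$

The loss is bounded by $CN$ and is $CN$-Lipschitz in the outputs. By Lemma E.3(i), the loss class has a uniform $1/N$-net of log cardinality $O(M^5\log M)$. Hoeffding's inequality bounds the uniform deviation of the empirical risk by
$$O_p\{N(M^5\log M/T)^{1/2}+1/N\}=o_p(1).$$
It thus suffices to treat every deterministic sequence $f\in\mathcal F(M)$ with
$$2R(f)\le1+\mathbb E_{\mathsf Q}\log v+o(1). \tag{E.2}$$
Indeed, a conclusion valid for all such sequences holds uniformly over networks satisfying (E.2) with any given vanishing remainder.

**Step 2: Agreement with $(\beta^\circ,v)$.** By Lemma E.3(i), $f^V$ and $\Delta=\sqrt N(f^\beta-\beta^\circ)$ are computable. Truncate the squared error in $R(f)$ at a fixed level $L$, pass to $\mathsf Q$, and use (D.3) and Lemma E.2. This gives
$$2R(f)\ge\mathbb E_{\mathsf Q}\Big[\log f^V+\frac{(\Delta+U)^2\wedge L}{f^V}\Big]-o(1)=\mathbb E_{\mathsf Q}\Big[\log f^V+\frac{(\Delta+\sqrt vG)^2\wedge L}{f^V}\Big]-o(1).$$
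The expectation of $(\Delta+\sqrt vG)^2\wedge L$ over $G$ is nondecreasing in $|\Delta|$. As $L\to\infty$, it converges to $v+\Delta^2$ uniformly for $|\Delta|\le1$ and $v\le v_+$. It is therefore at least $v+(\Delta^2\wedge1)-\delta_L$, where $\delta_L\to0$. Comparing with (E.2), and letting $N$ and then $L$ diverge, we obtain
$$\mathbb E_{\mathsf Q}\Big[\frac v{f^V}-1-\log\frac v{f^V}+\frac{\Delta^2\wedge1}{v_+}\Big]\to0.$$
Hence $\Delta=o_p(1)$ and $f^V=v+o_p(1)$.

**Step 3: The bias vanishes.** Put $\hat\xi=(\tilde\theta-\eta)/h$. By (A5), $\|\hat\xi-\xi\|=o_p(1)$. Apply Lemma E.1 with $t=0$ and $F=\sin(e^\top\hat\xi)$. Since $\|e\|$ and $\mathbb E_{\mathsf Q}U^2$ are bounded, $\mathbb E_{\mathsf Q}\{U\sin(e^\top\xi)\}\to0$. By (D.3), this expectation equals
$$\mathbb E_{\mathsf Q}\{e^\top\xi\,\sin(e^\top\xi)\}+o(1)=\mathbb E_{\mathsf Q}\{\|e\|^2\exp(-\|e\|^2/2)\}+o(1).$$
Thus $\mathbb E_{\mathsf Q}\|e\|^2\to0$, and
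$$\sqrt N\{f^\beta-\beta(\theta)\}=\mathbb G_N\psi^\circ_\eta+o_p(1),\qquad f^V=\|\psi^\circ_\eta\|_\theta^2+o_p(1). \tag{E.3}$$

**Step 4: From $\eta$ to $\theta$.** Work under $\mathsf P$. Let $\eta'=\theta-h\xi'$, where $(\Gamma',\xi')$ is an independent copy of $(\Gamma,\xi)$. The left sides of (E.3) do not involve $\eta$, so
$$\mathbb G_N(\psi^\circ_\eta-\psi^\circ_{\eta'})=o_p(1).$$
Given $(\theta,q,\eta,\eta')$, this is a normalised sum of i.i.d. terms bounded by $8N^{1/3}$. Where their standard deviation exceeds a fixed positive number, the Berry–Esseen theorem makes the sum normal up to $O(N^{-1/6})$ in Kolmogorov distance. It follows that $\|\psi^\circ_\eta-\psi^\circ_{\eta'}\|_0=o_p(1)$.

Define $\Omega(x)=\mathbb E_\pi(1\wedge\|\psi^\circ_{\theta+x}-\psi^\circ_\theta\|_0)$. By (A3), uniformly in $y$ and $\|x\|\le2r$,
$$\mathbb E_\pi(1\wedge\|\psi^\circ_{\theta+x+y}-\psi^\circ_{\theta+x}\|_0)=\Omega(y)+o(1).$$
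This gives $\mathbb E\,\Omega(h\xi-h\xi')\to0$, and hence $\mathbb E\,\Omega(\sqrt2h\Gamma)\to0$. It also gives $\Omega(x+y)\le\Omega(x)+\Omega(y)+o(1)$ on the same range.

The two vectors $h(\Gamma\pm\sqrt7\,\Gamma')/2$ sum to $h\Gamma$. Each has the law of $\sqrt2h\Gamma$, and has norm at most $2r$ with probability tending to one. Therefore $\mathbb E\,\Omega(h\Gamma)\to0$, that is, $\|\psi^\circ_\eta-\psi^\circ_\theta\|_0=o_p(1)$. By conditional Chebyshev, (E.3) holds with $\psi^\circ_\theta$ in place of $\psi^\circ_\eta$.

**Step 5: Conclusion.** Let $\psi$ attain $\mathcal V(s)$. The parallelogram identity and (E.1) give
$$\mathbb E_\pi\|\psi-\psi^\circ\|_\theta^2\le\mathbb E_\pi\big[2v_{\theta,q}(\psi)+2v_{\theta,q}(\psi^\circ)-4v_{\theta,q}\{(\psi+\psi^\circ)/2\}\big]=o(1). \tag{E.4}$$
This proves (3.2) for $\nu=\pi$. With $\mathbb E_{\mathsf Q}\|e\|^2\to0$, it also gives $\mathbb E_\pi V^s_q=\mathbb E_{\mathsf Q}v+o(1)=\mathcal V(s)+o(1)$.

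Outside a set of $(\theta,q)$ of vanishing probability, $\|\psi^\circ_\theta\|_\theta^2\ge v_0/2$. There the Berry–Esseen theorem applies uniformly to $\mathbb G_N\psi^\circ_\theta/\|\psi^\circ_\theta\|_\theta$. By Markov's inequality, the conditional probability given $(\theta,q,\mathcal T)$ that a remainder in Step 4 exceeds a fixed level is $o_p(1)$. This proves (3.3) for $\nu=\pi$. Finally, every event satisfies $\Pr_\nu(E)^2\le\{1+\chi^2(\nu\|\pi)\}\Pr_\pi(E)$, so both conclusions transfer to $\nu$. ∎

### E.2 Proof of Theorem 3

Apply Lemma E.2 to $\phi(u)=\varphi(\beta^\circ-u/\sqrt N,\mathcal D,q)$. By (D.3) and the symmetry of $G$, this gives (3.4) with $(\beta^\circ,v)$ in place of $(\hat\beta,\hat V)$. Step 2 above justifies the replacement.

For part 1, take $\varphi(x)=\ell\{\sqrt N(f-x)\}$. It is computable because $\ell$ can be tabulated on a polynomial grid. The inequality holds because $\mathbb E\,\ell(x+tG)$ is minimised at $x=0$.

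For part 2, put $\Delta=\sqrt N(f-\beta^\circ)$ and fix $\delta>0$. Choose a Lipschitz function $k$ with $1\{y\le\delta\}\le k(y)\le1\{y\le2\delta\}$. The variable $v$ is bounded and equals $V^s_q(\theta)+o_p(1)$. The coverage hypothesis, (D.3) and Lemma E.2 therefore give, under $\mathsf Q$,
$$\begin{aligned}(1-\alpha)\,\mathbb E\sqrt v&\le\mathbb E\big[\sqrt v\,k(|\Delta+U|-\sqrt Nw)\big]+o(1)\\&\le\mathbb E\big[\sqrt v\,\{2\Phi((\sqrt Nw+2\delta)/\sqrt v)-1\}\big]+o(1).\end{aligned}$$
The integrands are bounded, so the same inequality holds under $\mathsf P$, with $v$ set to $v_0$ when $\eta\notin\Theta$. By concavity, $2\Phi(x)-1\le1-\alpha+2\Phi'(z)(x-z)$ for $x\ge0$. Hence
$$\sqrt N\,\mathbb E_{\mathsf P}w+2\delta\ge z\,\mathbb E_{\mathsf Q}\sqrt v-o(1).$$
By Step 3 and (E.4), $\mathbb E_{\mathsf Q}\sqrt v=\mathbb E_\pi(V^s_q)^{1/2}+o(1)$. Let $\delta\to0$. ∎

### E.3 Technical lemmas for Theorems 2 and 3

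The first lemma is the central step. A computable violation of Stein's identity would yield an influence function better than $\psi^\circ$.

**Lemma E.1 (Stein identity for computable tests).** For every uniformly bounded computable $F(\mathcal D,\eta,q)$ and every fixed $t\in\mathbb R$,
$$\mathbb E_{\mathsf Q}\{F\,(U-\mathrm itv)\exp(\mathrm itU)\}\to0.$$

*Proof.* Let $\chi(u)$ be $\cos(tu)$ or $\sin(tu)$. Put
$$H=F\chi(U),\qquad\mu=\mathbb E_{\mathsf Q}\{F\chi'(U)\mid\eta,q\},\qquad g=g_H-\mu\psi^\circ_\eta .$$
We must show that $\mathbb E_{\mathsf Q}(UH-\mu v)\to0$. The function $g$ is computable and bounded by $C\sqrt N$.

Since $\nabla_\xi H=-\sqrt\lambda F\chi'(U)\dot\beta(\eta)$, equation (D.7) becomes
$$\mathbb E(\xi H\mid\eta,q)=\sqrt\lambda A_\eta g+\mu e+O(\epsilon). \tag{E.5}$$
With (D.5), this shows that $\|g\|_\eta^2+\lambda\|A_\eta g\|^2\le C$. Next, (D.3), (D.6) and (E.5) give
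$$\mathbb E(UH\mid\eta,q)=\langle\psi^\circ_\eta,g_H\rangle_\eta+e^\top\mathbb E(\xi H\mid\eta,q)+O(\epsilon)=\mu v+\Xi+O(\epsilon),$$
where $\Xi=\langle\psi^\circ_\eta,g\rangle_\eta+\sqrt\lambda\,e^\top A_\eta g$. For every fixed real $\tau$,
$$v_{\eta,q}(\psi^\circ_\eta+\tau g)=v+2\tau\Xi+\tau^2(\|g\|_\eta^2+\lambda\|A_\eta g\|^2).$$
By (E.1), $2\tau\,\mathbb E_{\mathsf Q}\Xi+C\tau^2\ge-o(1)$. Taking small $\tau$ of both signs proves that $\mathbb E_{\mathsf Q}\Xi\to0$. ∎

**Lemma E.2 (Gaussian replacement).** Let $\phi(u)=\phi(u;\mathcal D,\eta,q)$ be bounded and Lipschitz in $u$, both uniformly, and computable for each fixed $u$. Then $\mathbb E_{\mathsf Q}\phi(U)-\mathbb E_{\mathsf Q}\phi(\sqrt vG)\to0$.

*Proof.* Fix $t_0$ and a bounded computable $F$, and put $F_t=F\exp\{(t^2-t_0^2)v/2\}$. Then
$$\frac d{dt}\mathbb E_{\mathsf Q}\{F_t\exp(\mathrm itU)\}=\mathrm i\,\mathbb E_{\mathsf Q}\{F_t\,(U-\mathrm itv)\exp(\mathrm itU)\}.$$
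This derivative is uniformly bounded for $|t|\le|t_0|$, and tends to zero at each $t$ by Lemma E.1. Integrating from $0$ to $t_0$ gives
$$\mathbb E_{\mathsf Q}\big[F\{\exp(\mathrm it_0U)-\exp(-t_0^2v/2)\}\big]\to0.$$
A tent function $k$ has an integrable Fourier transform. Fourier inversion and dominated convergence thus prove the lemma for $\phi(u)=Fk(u)$.

In general, interpolate $\phi$ by $\sum_{|j|\le J}\phi(j\delta)k_j(u)$, where $k_j(u)=(1-|u/\delta-j|)_+$. The error is at most $C\delta+C1\{|u|>J\delta\}$. Both $U$ and $\sqrt vG$ have bounded second moments. Let $N\to\infty$, then $J\to\infty$, then $\delta\to0$. ∎

**Lemma E.3 (Transformers and circuits).** Let $M\ge N$.

(i) Every sequence of networks in $\mathcal F(M)$ is $M$-computable. The outputs are $M^{CM^2}$-Lipschitz in the coefficients.

(ii) Consider a circuit of size $s$ on $(\mathcal D,q)$ with two bounded outputs. For a constant $c$ and every $M\ge s^c$, some member of $\mathcal F(M)$ reproduces its clipped outputs on the sorted sample within $N^{-2}$.

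*Proof.* (i) Each block multiplies a bound on the entries by at most $M^C$, so all entries are at most $M^{CM}$. Softmax is 2-Lipschitz from $\ell_\infty$ to $\ell_1$, and GELU is 2-Lipschitz. On this range, each block is therefore $M^{CM}$-Lipschitz in its input and coefficients. Composing $M$ blocks gives the stated constant, so arithmetic with $O(M^3)$ digits suffices. After subtracting row maxima in the softmax, we need only arithmetic, $\Phi$, and the exponential on $(-\infty,0]$. Each costs polynomially many gates in the number of digits.

(ii) The function $\varsigma(x)=(3x-1)_+-(3x-2)_+$ equals zero for $x\le1/3$ and one for $x\ge2/3$. Since $|\operatorname{GELU}(tx)/t-x_+|\le1/(2t)$ for $t>0$, two GELU units approximate $\varsigma$ within $N^{-3}$. A NAND gate is $\varsigma(2-x-y)$, and the flat parts of $\varsigma$ prevent errors from accumulating. With $W_V=0$, successive blocks can therefore run any circuit in every row, using one block and one fresh coordinate per gate.

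Regard each $Z_i$ as an integer. In the observation rows, compute the bits of $Z_i,Z_i^2,\dots,Z_i^N$, and use the row indicator to set them to zero in the query row. One attention layer with $W_Q=0$ averages these bits into fresh coordinates. Each average times $N+1$ is within $1/3$ of an integer count, which translates of $\varsigma$ convert into bits.

The counts determine the first $N$ power sums of the sample. Newton's identities give the polynomial $\prod_i(x-Z_i)$. Integer polynomials can be factored in polynomial time (Lenstra, Lenstra and Lovász, 1982), so a polynomial-size circuit recovers the sorted sample. Run the given circuit on it, and assemble its output bits in the readout. Depth, width and coefficients are all $s^{O(1)}$, and the final error is $O(N^{-3})$. ∎

## F Proofs for Section 4

### F.1 Proof of Theorem 4

We verify the assumptions, identify the bound at both sizes, and then bound the gap from below.

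**Step 1: Conditions (A1)–(A4).** The observation determines $\zeta$, and its law given $\zeta$ is free of $\theta$. Hence $p_\theta(Z)\propto\exp\{\theta^\top b(\zeta)\}$, and Section C gives (A1) and (A3).

Given $(S,W)$, the covariates $X$ are independent of $(Y,D)$. Writing $p_{yd}=p_\theta(y,d,S,W)$, we therefore have
$$\beta(\theta)=\mathbb E_0\Big[\frac{\sum_{y,d}p_{yd}}4\Big(\frac{p_{11}}{p_{11}+p_{01}}-\frac{p_{10}}{p_{10}+p_{00}}\Big)\Big].$$
The integrand is smooth on $[C^{-1},C]^4$, so (A1) gives the upper and Lipschitz bounds in (A2).

Let $m_d=\mathbb E_\theta(Y\mid D=d,S,W)$ and $\varpi(S,W)=P_\theta(D=1\mid S,W)$. Hahn's influence function is
$$\psi^\star=\frac{D(Y-m_1)}\varpi-\frac{(1-D)(Y-m_0)}{1-\varpi}+m_1-m_0-\beta .$$
It is bounded, and its variance is bounded below because $m_0$ and $m_1$ stay away from zero and one. The scores span all centred functions of $\zeta$, so $\psi^\star=u^\top\dot\ell_\theta$ with $I_\theta u=\dot\beta$. The eigenvalue bounds on $I_\theta$ show that $\|u\|$ and $\|\dot\beta\|$ are bounded above and below.

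The probabilities of $\zeta$ and the label involve only sums over $K+1$ cells. A uniform string may replace a uniform string outside the range of $\mathsf G$, at total variation cost at most $2^{-n}$. This proves (A4).

**Step 2: Condition (A5).** Use the first $N_1=\lfloor N/2\rfloor$ observations to form
$$\hat p(x)=\frac{K+1}{\rho N_1}\sum_{i\le N_1}R_i1\{\zeta_i=x\},$$
clipped to the density range in (A1). Each count is binomial with mean of order $N/K$, so $\mathbb E|\hat p(x)-p_\theta(x)|^8\le C(K/N)^4$. Let $\tilde\theta$ be the Euclidean projection of $\mathbb E_0(b\log\hat p)$ onto $\Theta^+$. Bessel's and Jensen's inequalities give $\mathbb E\|\tilde\theta-\theta\|^8\le C(K/N)^4$.

Let $\tilde\beta$ be $\beta(\tilde\theta)$ plus the average of $R_i\psi^\star_{\tilde\theta}(\zeta_i)/\rho$ over the other observations. By (D.1) and (A2), its conditional bias is at most $C\sqrt K\|\tilde\theta-\theta\|^2$. The summands are bounded, so
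$$\mathbb E(\tilde\beta-\beta)^4\le C(N^{-2}+K^6N^{-4})\le CN^{-2}.$$
Both pilots use $S_i$ only when $R_i=1$. Computing them to accuracy $1/N$ gives polynomial-size circuits.

**Step 3: Exponential size.** Searching over seeds recovers $S$ with $2^nN^{O(1)}\le2^N$ gates. By (3.1), every size $s\ge2^N$ thus has $\mathcal V(s)=\mathbb E_\pi V^\star+o(1)$ and $\mathbb E_\pi\|\psi^s-\psi^\star\|_\theta^2\to0$. For sufficiently large $s$, $\mathcal M(s)$ is within $o(1)$ of the normalised Bayes risk. Theorem 1 now gives part 1.

**Step 4: Polynomial size.** Consider the *masked model*, in which $\tilde S$ is an independent uniform string whenever $R=0$. Let $g$ be a circuit of size $N^c$ bounded by $N^2$. For $j=1,2$, the values of $\mathbb E(g^j\mid\zeta,R)$ in the two models differ by $N^{-\omega(1)}$, uniformly in $(\theta,\zeta,R)$. Otherwise, hard-wiring these arguments and thresholding $g^j$ would distinguish the output of $\mathsf G$ from a uniform string. Consequently, $v_\theta(g)$ and $\|g-\psi^\rho\|_\theta^2$ differ between the models by $o(1)$, uniformly.

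In both models $\mathbb E(\psi^\rho\mid\zeta)=\psi^\star$, so $A_\theta\psi^\rho=\dot\beta$. Also
$$\|\psi^\rho\|_\theta^2=\mathbb E_\theta\bar\psi^2+\Lambda/\rho=V^\rho.$$
Choose $u'$, with $\|u'\|\le C/\rho$, so that $u'^\top\dot\ell_\theta=\bar\psi+(\psi^\star-\bar\psi)/\rho$. In the masked model, the score in direction $u'$ is this function when $R=1$, and its conditional mean $\bar\psi$ when $R=0$. That score is exactly $\psi^\rho$. Applying (3.1) in the masked model and transferring back gives
$$v_\theta(g)\ge V^\rho+\|g-\psi^\rho\|_\theta^2-o(1).$$
Conversely, $\psi^\rho$ is $N$-computable and $v_\theta(\psi^\rho)=V^\rho$. Hence $\mathcal V(N^c)=\mathbb E_\pi V^\rho+o(1)$ for every large $c$, and part 2 follows.

**Step 5: Size of the gap.** We have $\psi^\star(1,1,S,W)-\psi^\star(0,1,S,W)=1/\varpi(S,W)$. The density bounds and Jensen's inequality give
$$\begin{aligned}\Lambda&\ge c\sum_y\mathbb E_0\{\psi^\star(y,1,1,W)-\psi^\star(y,1,0,W)\}^2\\&\ge c\,\mathbb E_0\{1/\varpi(1,W)-1/\varpi(0,W)\}^2\ge c\,\Upsilon^2,\end{aligned}$$
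where $\Upsilon=\mathbb E_0\{\operatorname{logit}\varpi(1,W)-\operatorname{logit}\varpi(0,W)\}$. Since $b_1=(-1)^{D+S}$, the variable $\Upsilon$ is $4\theta_1$ plus a function of the other coefficients. It has a bounded density under the untruncated Gaussian, and hence under the prior. This proves part 3. ∎

### F.2 Proof of Proposition 2

Let $F(\omega)$ and $y(\omega)$ be the generated pair $(\mathcal D,q)$ and label, with the label clipped to its range. Suppose that a polynomial-size circuit $\mathsf I$ inverts $F$ in distribution within $N^{-3}$ for infinitely many $N$. Then the conditional means of $y\{\mathsf I(F)\}$ and $y(\omega)$ given $F$ differ by $O(N^{-3})$ in $L_1$.

Average $y\{\mathsf I(F)\}$ over $N^2$ independent runs. Its mean squared error for the generated label exceeds the minimum by $O(N^{-2})$. Exchanging generated and exact triples changes the risk of any bounded estimator by $O(N^{-3})$. Fixing the random bits gives, for some $c$ and infinitely many $N$,
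$$\mathcal M(N^c)\le N\,\mathbb E\operatorname{Var}(\beta_q\mid\mathcal D,q)+O(1/N).$$
This contradicts the hypothesis. ∎
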